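# White Noise Is Asymptotically Least Favourable for Scale-Free Step-Down Thresholding in Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dithered differential step-down thresholding (DSDT) needs a step that matches the spacing of the noise extremes. We ask whether one threshold grid can serve for unknown scales, tails and correlations, and which noise is then the worst. On a geometric grid anchored at the sample minimum, false alarms are governed by Dixon's ratio $Q$ of the top spacing to the range of the noise. Consider a cubic search grid of $M$ points in fixed dimension $p$, with $o(M/\ln^p M)$ signals at non-random sites. We prove that the supremum of $\Pr(Q>x/\ln M)$ over all noise with stationary, jointly log-concave increments tends to $e^{-x}$. The limit is $e^{-2x}$ for symmetric increments and $e^{-4x}$ for centred Gaussian increments. Exponential, Laplace and Gaussian white noise attain these limits. No mixing or ergodicity is assumed, and the sparsity condition is necessary. For these classes we obtain the limiting worst-case family-wise error rate for any number of dithers. We also find the minimax detection margin, with its constant, for a single signal whose value may depend on the noise. In particular, Dixon's test with its normal-theory critical values has the correct asymptotic size over all stationary Gaussian sequences.

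**Keywords:** Dixon's ratio; family-wise error rate; least favourable noise; log-concave measures; model order selection.

**MSC 2020:** 60G70, 62G30, 60E15, 62F35.

## 1. Introduction

This paper deals with model order selection when the scale, the tails and the correlations of the noise are all unknown. The DSDT algorithm of Kharin (2026) lowers a threshold along a randomly shifted arithmetic grid and stops when one step adds at least two exceedances. False alarms are rare if the spacing $G$ between the two largest noise values is small compared with the step. For dependent noise, Kharin controls $G$ through a mixing condition, a positive extremal index and a domain of attraction. A suitable step then depends on the norming sequence of the noise.

We ask whether a single grid can work without this knowledge, and which noise is least favourable for it. We use a geometric grid anchored at the smallest observation, so that the relevant quantity becomes the ratio $Q$ of $G$ to the range of the noise. On a cubic search grid of $M$ points in dimension $p$, with $o(M/\ln^pM)$ signals at non-random sites, we prove that

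$$\sup\Pr(Q>x/\ln M)\longrightarrow e^{-cx},\qquad x>0,$$

where the supremum runs over one of three classes.

| Noise with stationary increments that are | $c$ | Limit attained by |
|---|---|---|
| jointly log-concave | 1 | exponential white noise |
| jointly log-concave and symmetric | 2 | Laplace white noise |
| centred Gaussian | 4 | Gaussian white noise |

Within these classes, therefore, dependence does not increase the limiting worst-case error rate. This includes long memory and unit roots.

The mechanism is convexity. The probability that a given site leads all others by more than $t$ is log-concave in $t$. Away from the boundary, stationarity makes it about $1/M$ or less at $t=0$. It is not small near $t=-a$ if $a$ is a quantile of the range. Hence it decays for $t>0$ at a rate of at least about $(\ln M)/a$. A very low quantile can be used at negligible cost, so the range does not have to concentrate.

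Several lines of work are related. Dixon (1950) introduced the ratio $Q$ for independent normal samples. Burridge and Taylor (2006) detect outliers from spacings calibrated by extreme value limits. For independent samples with a nondecreasing hazard rate, the extremal role of the exponential law goes back to Barlow and Proschan (1966); see also Theorem 7 of Kharin (2026). For dependent Gaussian vectors, Belloni et al. (2024) and Shen (2026) show that gaps are rarely very small, whereas we need the opposite bound. Ding et al. (2015) find many near-maximal peaks in superconcentrated Gaussian fields. The idea closest to our Lemma 2 is due to Fawzi et al. (2018), who apply Gaussian isoperimetry to each cell of a partition to show that many cells force small margins. Their argument uses a known Gaussian scale. We know of no earlier sharp bound on Dixon's ratio that is uniform over the dependence structure.

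For the three classes above, our contributions are: (i) a non-asymptotic bound on $Q$; (ii) its exact worst-case limit law and the exact sparsity range in which this law holds; (iii) the limiting worst-case family-wise error rate for any number of dithers; (iv) a necessary and sufficient condition on the step for this rate to vanish; and (v) the minimax margin for detecting a single, possibly noise-dependent, signal.

## 2. Problem Formulation and Algorithm

### 2.1 Observation Model and Risk

The search grid is $\Lambda=\{1,\dots,L\}^p$, where $p\ge1$ is fixed and $M=L^p\to\infty$. We observe

$$V_i=d_i+\varepsilon_i,\qquad i\in\Lambda .$$

The shifts $d_i$ vanish outside a non-random set $S$ of $\nu\le M-2$ signal sites. On $S$ they are positive, and they may be random and depend on the noise.

Let $V^N_{(1)}\ge\dots\ge V^N_{(M-\nu)}$ be the ordered statistics outside $S$. Put

$$G=V^N_{(1)}-V^N_{(2)},\qquad R=V^N_{(1)}-V^N_{(M-\nu)},\qquad Q=G/R,$$

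with $Q=0$ if $R=0$. For a finite set $A$ of sites, write $R_A=\max_A\varepsilon-\min_A\varepsilon$.

A false alarm is the selection of a site outside $S$. Its probability is the family-wise error rate (FWER). The risk of an estimator $\hat\nu$ is $\Pr(\hat\nu\ne\nu)$.

### 2.2 Algorithm

Let $V_{\min}=\min_{i\in\Lambda}V_i$. Fix a step $\delta>0$, draw $\xi\sim\mathrm{Unif}(0,\delta)$ independently of the data, and set

$$\mathcal T_k=V_{\min}+e^{\xi-k\delta},\qquad k\in\mathbb Z .$$

Scan the cells $[\mathcal T_k,\mathcal T_{k-1})$ from the top. Stop at the first cell containing at least two statistics, and select all statistics above that cell. If there is no such cell, select all statistics exceeding $V_{\min}$. This is DSDT applied to $\ln(V_i-V_{\min})$ with no floor threshold. The law of its output is invariant under changes of location and scale.

Following Kharin (2026), we also allow $K$ independent dithers and keep the smallest selected set. Its size is $\hat\nu_K$.

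The case $K=\infty$ denotes continuous step-down thresholding (CSDT), a spacing rule of the type used by Passemier and Yao (2012). It selects the ordered statistics $V_{(1)},V_{(2)},\dots$ for as long as

$$V_{(j)}>V_{\min}\quad\text{and}\quad V_{(j)}-V_{\min}\ge e^\delta\,(V_{(j+1)}-V_{\min}).$$

## 3. Assumptions and Preliminary Results

### 3.1 Noise assumptions

A random vector $X$ is *log-concave* if

$$\Pr(X\in C)\ge\Pr(X\in A)^{1-\lambda}\Pr(X\in B)^{\lambda}\tag{1}$$

for all $\lambda\in(0,1)$ and all Borel sets with $(1-\lambda)A+\lambda B\subset C$. Vectors with log-concave densities have this property (Prékopa, 1971). It is preserved by affine maps, products and weak limits (Borell, 1974).

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. If $X$ is Gaussian and $A,B$ have positive probability, then under the same inclusion

$$\Phi^{-1}(\Pr(X\in C))\ge(1-\lambda)\Phi^{-1}(\Pr(X\in A))+\lambda\Phi^{-1}(\Pr(X\in B)).\tag{2}$$

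This is due to Ehrhard (1983) for convex sets and to Borell (2003) in general.

**Assumption 1.** The noise $\{\varepsilon_i\}_{i\in\mathbb Z^p}$, whose law may change with $M$, belongs to one of the following classes.

- $\mathcal C_1$: the array of increments $\{\varepsilon_i-\varepsilon_j\}$ has a shift-invariant law, and each finite subarray is log-concave.
- $\mathcal C_2$: in addition, the increments of $\varepsilon$ and of $-\varepsilon$ have the same joint law.
- $\mathcal C_4$: in addition, the increments are jointly Gaussian.

**Remark 1.** For $p=1$, the class $\mathcal C_1$ contains every linear process with square-summable coefficients and centred i.i.d. log-concave innovations. It also contains the partial sums of such a process. The class $\mathcal C_4$ contains all stationary Gaussian fields and, for $p=1$, fractional Brownian motion.

**Assumption 2.** The number of signals satisfies $\nu\le\nu_M$, where $\nu_M=o(M/\ln^pM)$.

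We write $\sup_c$ for the supremum over noise in $\mathcal C_c$, over sets $S$ with $|S|\le\nu_M$, and over all shifts. The *white noise of class $c$* is i.i.d. standard exponential, Laplace or normal noise, for $c=1,2,4$ respectively.

### 3.2 Reduction to Dixon's ratio

Put $\phi_K(s)=\min(s,1)^K$ for finite $K$, and $\phi_\infty(s)=\mathbf 1_{\{s\ge1\}}$. The first lemma is the dithering argument of Kharin (2026, Theorem 5) on the logarithmic scale.

**Lemma 1.** For any noise and any $1\le K\le\infty$,

$$\mathrm{FWER}\le\mathbb E\,\phi_K\big(-\ln(1-Q)/\delta\big),$$

with equality if $\nu=0$.

*Proof.* If $G=0$, no noise statistic is selected. Otherwise let

$$\Gamma=\ln\frac{V^N_{(1)}-V_{\min}}{V^N_{(2)}-V_{\min}}\in(0,\infty].$$

For finite $K$, a false alarm requires each of the $K$ grids to have a threshold in $(V^N_{(2)},V^N_{(1)}]$. Given the data, this has probability $\min(\Gamma/\delta,1)^K$. For $K=\infty$, a false alarm requires $\Gamma\ge\delta$.

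Since $V_{\min}\le V^N_{(M-\nu)}$, we have $\Gamma\le-\ln(1-Q)$. If $\nu=0$, this is an equality, and the necessary conditions above are also sufficient. ∎

### 3.3 Convexity estimates

**Lemma 2.** Let $X=(X_i)_{i\in I}$ be a finite vector with log-concave increments and range $R_I$. Put

$$\pi_i(t)=\Pr(X_i-X_j>t\text{ for all }j\ne i).$$

Let $a,r>0$ and $\pi,\beta\in(0,1)$. Suppose that $\Pr(R_I\le a)\ge\beta$ and $\pi_i(0)\le\pi$. Then $\pi_i(ra)\le\rho_c\,\pi_i(0)$, where

- $\rho_1=(\pi/\beta)^r$, with no further condition;
- $\rho_2=(2\pi/\beta)^{2r}$, if the increments are symmetric;
- $\rho_4=\exp\{-2ru(u-v)\}$, if they are centred Gaussian and $\pi\le\beta/2$. Here $u=\bar\Phi^{-1}(\pi)$ and $v=\bar\Phi^{-1}(\beta/2)$.

*Proof.* We may assume that $\pi_i(ra)>0$. For $b,s>0$, define

$$A_t=\{x:x_i-x_j>t\text{ for all }j\ne i\},\qquad B=\{x:x_i-x_j\ge-b\text{ for all }j\}.$$

These sets depend only on increments, and

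$$\tfrac1{1+s}A_{sb}+\tfrac s{1+s}B\subset A_0 .\tag{3}$$

Inequality (1) gives

$$\pi_i(sb)\le\pi_i(0)\left(\frac{\pi_i(0)}{\Pr(X\in B)}\right)^{s}.\tag{4}$$

For the first bound take $b=a$ and $s=r$. Then $B$ contains $\{R_I\le a\}$, so $\Pr(X\in B)\ge\beta$.

For the second take $b=a/2$ and $s=2r$. On $\{R_I\le a\}$, at least one of $\max_jX_j-X_i$ and $X_i-\min_jX_j$ is at most $a/2$. By symmetry these two variables have the same law. Hence $\Pr(X\in B)\ge\beta/2$, and (4) applies.

For the third keep $b=a/2$ and $s=2r$, and apply (2) to (3). With $u_i=\bar\Phi^{-1}(\pi_i(0))\ge u\ge v>0$, we get

$$\pi_i(sb)\le\bar\Phi\big(u_i+s(u_i-v)\big).$$

For $y\ge0$ we have $\bar\Phi(u_i+y)\le e^{-u_iy}\bar\Phi(u_i)$. Since $u_i(u_i-v)\ge u(u-v)$, the bound follows. ∎

**Lemma 3.** Let $X$ be as in Lemma 2. If $a\ge0$ and $\Pr(R_I\le a)\ge\beta>0$, then $\mathbb ER_I\le3a/\beta$.

*Proof.* For a log-concave probability measure $\mu$, a symmetric convex body $D$ and $t\ge1$,

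$$1-\mu(tD)\le(1-\mu(D))^{(t+1)/2}$$

(Lovász and Simonovits, 1993; Guédon, 1999). The range is a norm of the vector of increments relative to a fixed site. For $a>0$ we therefore have $\Pr(R_I>ta)\le e^{-\beta t/2}$ for $t\ge1$. Integration gives $\mathbb ER_I\le a+2a/\beta\le3a/\beta$. The case $a=0$ follows by taking a limit. ∎

### 3.4 Boundary estimates

Part (b) of the next lemma is a lattice analogue of the bound of Samorodnitsky and Shen (2013) on the location of a supremum.

**Lemma 4.** Let the noise belong to $\mathcal C_1$.

(a) Let $A\subset A'\subset\Lambda$ be boxes, where $A'$ is obtained by adding one layer to a face of $A$. Let $n$ be the thickness of $A$ in that direction. Then

$$\mathbb E\big[\max_{A'}\varepsilon-\max_A\varepsilon\big]\le\mathbb ER_\Lambda/n .$$

The same bound holds for the decrease of the minimum.

(b) For each site $i$ and each integer $w\ge1$, the probability that $\varepsilon_i$ is the strict maximum on $i+\{-w,\dots,w\}^p$ is at most $(w+1)^{-p}$.

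*Proof.* (a) Let $Y_1,\dots,Y_{n+1}$ be the maxima of the successive layers, with the new layer last. Put $g_j=\mathbb E(Y_{j+1}-\max_{l\le j}Y_l)_+$. By shift invariance,

$$g_j=\mathbb E\Big(Y_{n+1}-\max_{n+1-j\le l\le n}Y_l\Big)_+\ge g_n .$$

Hence $ng_n\le g_1+\dots+g_n=\mathbb E[\max_lY_l-Y_1]\le\mathbb ER_\Lambda$. For the minimum, replace $\varepsilon$ by $-\varepsilon$.

(b) As $i$ ranges over $\{0,\dots,w\}^p$, these events are disjoint and have equal probabilities. ∎

## 4. False Alarm Analysis

**Theorem 1.** Let the noise belong to $\mathcal C_c$. Let $w$ be an integer with $1\le w\le L/(6p)$, and put $\pi=(w+1)^{-p}$. Let $r,\theta>0$ and $2\pi\le\beta<1$. Then, for every set $S$ of $\nu$ signal sites,

$$\Pr(Q>r+\theta)\le\rho_c+\beta+3\nu\pi+\frac{30pw}{L\beta\theta},\tag{5}$$

with $\rho_c$ as in Lemma 2.

*Proof.* Draw $\tau$ uniformly from $\{0,\dots,w\}^p$, independently of the data. Define the boxes

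$$I=\tau+\{1,\dots,L-w\}^p,\qquad J=\tau+\{w+1,\dots,L-2w\}^p,$$

so that $J\subset I\subset\Lambda$. Put $Z=\max_\Lambda\varepsilon-\max_J\varepsilon$. Let $a$ be a $\beta$-quantile of $R_I$, that is,

$$\Pr(R_I<a)\le\beta\le\Pr(R_I\le a).$$

The law of $R_I$ does not depend on $\tau$.

*Step 1: the boundary.* Passing from $I$ to $\Lambda$ adds $pw$ layers. By Lemma 4(a),

$$\mathbb ER_\Lambda-\mathbb ER_I\le\frac{2pw}{L-w}\,\mathbb ER_\Lambda\le\tfrac25\,\mathbb ER_\Lambda .$$

With Lemma 3, this gives $\mathbb ER_\Lambda\le\frac53\mathbb ER_I\le5a/\beta$. If $a=0$, then $Q=0$ almost surely and we are done. Assume that $a>0$.

Passing from $J$ to $\Lambda$ adds $3pw$ layers, so

$$\mathbb EZ\le\frac{3pw}{L-3w}\,\mathbb ER_\Lambda\le\frac{30pw}{L}\cdot\frac a\beta .$$

By Markov's inequality, $\Pr(Z>\theta a)$ is at most the last term of (5).

*Step 2: the signals.* Consider the sites of the largest, the second largest and the smallest values of $\varepsilon$ on $I$, with ties broken lexicographically. Their positions relative to $\tau$ are functions of the increments on $I$. By shift invariance, these positions are independent of $\tau$. Each of the three sites therefore lies in $S$ with probability at most $\nu\pi$.

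*Step 3: the gap.* Outside an event of probability at most $\beta+3\nu\pi+30pw/(L\beta\theta)$, the following all hold:

- $R_I\ge a$;
- $Z\le\theta a$;
- none of the three sites of Step 2 lies in $S$.

Let $Y$ be the second largest value of $\varepsilon$ on $I$. The last property gives $R\ge R_I\ge a$ and $V^N_{(2)}\ge Y$. If $Q>r+\theta$, then

$$\max_J\varepsilon-Y\ \ge\ V^N_{(1)}-Z-V^N_{(2)}\ >\ (r+\theta)a-\theta a\ =\ ra .$$

Thus some site of $J$ exceeds every other site of $I$ by more than $ra$.

Condition on $\tau$ and apply Lemma 2 on $I$. For $i\in J$, the cube $i+\{-w,\dots,w\}^p$ lies in $I$, so $\pi_i(0)\le\pi$ by Lemma 4(b). Also $\sum_i\pi_i(0)\le1$, because the corresponding events are disjoint. Hence $\sum_{i\in J}\pi_i(ra)\le\rho_c$, which proves (5). ∎

**Theorem 2.** Let $c\in\{1,2,4\}$.

(a) Under Assumption 2, for every $x>0$,

$$\lim_{M\to\infty}\ \sup\nolimits_c\Pr(Q>x/\ln M)=e^{-cx}.$$

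The limit is attained by the white noise of class $c$ with $\nu=0$.

(b) If $\nu_M$ is not $o(M/\ln^pM)$, then for some $x>0$ the same supremum equals one for infinitely many $M$.

*Proof.* (a) Put

$$\omega=\max\{(\nu_M\ln^pM/M)^{1/(2p)},\ 1/\ln M\},$$

so that $\omega\to0$. Apply Theorem 1 with

$$w=\Big\lfloor\frac{\omega L}{\ln M}\Big\rfloor,\qquad\beta=\omega^{1/3},\qquad\theta=\frac{\omega^{1/3}}{\ln M},\qquad r=\frac x{\ln M}-\theta .$$

These choices are admissible for large $M$. We have $\pi\le\ln^pM/(\omega^pM)$, and hence $\nu\pi\le\omega^p$. The last term of (5) is at most $30p\,\omega^{1/3}$. So all terms of (5) except $\rho_c$ tend to zero, uniformly over the class.

Moreover,

$$r\ln M\to x,\qquad\ln(1/\pi)\sim\ln M,\qquad\ln(1/\beta)=O(\ln\ln M).$$

This gives $\rho_1\to e^{-x}$ and $\rho_2\to e^{-2x}$. It also gives $u^2\sim2\ln M$ and $v=o(u)$, whence $\rho_4\to e^{-4x}$.

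For the lower bound, take the white noise of class $c$ with $\nu=0$. Put $a_M=1$ for $c=1,2$ and $a_M=(2\ln M)^{-1/2}$ for $c=4$. By classical extreme value theory (Leadbetter et al., 1983, Chapters 1 and 2), $G/a_M$ converges in law to a standard exponential variable, and $R/(a_M\ln M)\to c$ in probability. Thus $\Pr(Q>x/\ln M)\to e^{-cx}$.

(b) Let $\varepsilon_i=\zeta(i_1+\dots+i_p)$ with $\zeta$ standard normal. This noise belongs to all three classes. Put $w=\lceil xpL/\ln M\rceil$. Let $S$ consist of the two cubes of side $w$ at the corners $(1,\dots,1)$ and $(L,\dots,L)$, with these two corners themselves removed.

For large $M$, almost surely

$$Q=\frac{w}{p(L-1)}>\frac x{\ln M},\qquad\text{while}\qquad|S|\le(2+o(1))(xp)^p\frac M{\ln^pM}.$$

If $x$ is small enough, then $|S|\le\nu_M$ for infinitely many $M$. ∎

**Corollary 1.** Fix $\alpha\in(0,1)$. Let $q_M$ be the upper $\alpha$-quantile of Dixon's ratio for $M$ independent identically distributed normal observations. The supremum of $\Pr(Q>q_M)$ over all stationary Gaussian sequences, with $\nu=0$, tends to $\alpha$.

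*Proof.* The white-noise limit gives $q_M\ln M\to\frac14\ln(1/\alpha)$. Apply Theorem 2(a), whose limit is continuous in $x$. ∎

**Theorem 3.** Let Assumption 2 hold, let $c\in\{1,2,4\}$, and let $\delta\ln M\to x\in(0,\infty)$. For each fixed $K$,

$$\lim_{M\to\infty}\sup\nolimits_c\mathrm{FWER}=\begin{cases}\displaystyle\int_0^1Ks^{K-1}e^{-cxs}\,ds,&K<\infty,\\[6pt] e^{-cx},&K=\infty .\end{cases}$$

For one dither the limit is $(1-e^{-cx})/(cx)$. In every case it is attained by the white noise of class $c$ with $\nu=0$.

*Proof.* For finite $K$, the bound of Lemma 1 equals

$$\int_0^1Ks^{K-1}\Pr(Q>1-e^{-s\delta})\,ds .$$

For $K=\infty$, it equals $\Pr(Q\ge1-e^{-\delta})$. Since $(1-e^{-s\delta})\ln M\to sx$, Theorem 2(a) and bounded convergence give the upper bounds. For white noise with $\nu=0$, Lemma 1 is an equality and the probabilities converge to the same limits. ∎

## 5. Consistency Analysis

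Let $V_1^S\ge\dots\ge V^S_\nu$ be the signal statistics, and put $V^S_{\nu+1}=V^N_{(1)}$. Let $\Omega$ be the event that

$$V_j^S>V_{\min}\quad\text{and}\quad V^S_j-V_{\min}\ge e^\delta\,(V^S_{j+1}-V_{\min})\qquad\text{for all }j\le\nu .$$

This is the geometric counterpart of the separation conditions of Kharin (2026).

**Theorem 4.** Let Assumption 2 hold, and fix $c\in\{1,2,4\}$ and $1\le K\le\infty$.

(a) We have $\sup_c\mathrm{FWER}\to0$ if and only if $\delta\ln M\to\infty$.

(b) The risk satisfies $\Pr(\hat\nu_K\ne\nu)\le\mathrm{FWER}+\Pr(\Omega^c)$. Hence, if $\delta\ln M\to\infty$ and $\Pr(\Omega)\to1$, the order is recovered with probability tending to one along any sequence of noise laws in $\mathcal C_1$.

*Proof.* (a) The bound of Lemma 1 is nonincreasing in $\delta$. The limits in Theorem 3 tend to zero as $x\to\infty$, which proves sufficiency.

Conversely, suppose that $\delta\ln M\le x$ along a subsequence. For white noise with $\nu=0$, Lemma 1 is an equality. Along that subsequence the FWER is then asymptotically at least the positive limit of Theorem 3.

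(b) On $\Omega$, every signal lies above the noise and is alone in its cell of every grid. Every signal also satisfies the CSDT condition. All signals are therefore selected, and an error can only be a false alarm. ∎

We next show that the worst-case calibration loses nothing in the detection margin at the least favourable noise. Fix $c$, and say that a single signal has *margin* $y>0$ if, almost surely,

$$V_1^S-V^N_{(1)}>\frac{yR}{c\ln M}.$$

The value of such a signal may depend on the noise, and the lower bound below uses this freedom.

**Theorem 5.** Let $\alpha\in(0,1)$ and $c\in\{1,2,4\}$.

(a) Under Assumption 2, CSDT with $\delta=\ln(1/\alpha)/(c\ln M)$ satisfies $\sup_c\mathrm{FWER}\to\alpha$. If $y>\ln(1/\alpha)$, then for all large $M$ it selects every single signal with margin $y$, whatever the noise.

(b) Let $0<y<\ln(1/\alpha)$. Let $\tilde\nu$ be any estimator, possibly randomized, such that $\limsup\Pr(\tilde\nu\ge1)\le\alpha$ in the white noise of class $c$ with no signal. Then there are single signals with margin $y$, in that same noise, for which

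$$\liminf_{M\to\infty}\Pr(\tilde\nu=0)\ge\tfrac12(e^{-y}-\alpha)^2>0 .$$

*Proof.* (a) The first claim is Theorem 3. For large $M$ we have $e^\delta-1\le y/(c\ln M)$, so the margin condition implies $\Omega$.

(b) Let $\bar F$ be the survival function of the white noise, and let $P_0$ be the law of the data with no signal. Define $P_1$ as follows. Choose the signal site $j$ uniformly, and put

$$b=V^N_{(1)}+\frac{yR}{c\ln M},\qquad V_j=\bar F^{-1}\big(\bar F(b)\,\bar F(\varepsilon_j)\big).$$

Then $V_j>\varepsilon_j$. Given the other statistics, $V_j$ has the noise law conditioned to exceed $b$. In particular, the signal has margin $y$.

Under $P_1$ the signal is the largest statistic, so $b$ is a function of the data. Consequently,

$$\frac{dP_1}{dP_0}=\frac{\mathbf 1_E}{M\bar F(b)},\qquad E=\Big\{V_{(1)}-V_{(2)}>\frac{y\,(V_{(2)}-V_{(M)})}{c\ln M}\Big\}.$$

The white-noise limit in Theorem 2(a) gives $P_0(E)\to e^{-y}$.

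Under $P_1$, the variable $\bar F(V^N_{(1)})$ is the minimum of $M-1$ independent uniform variables. Since $b\ge V^N_{(1)}$,

$$\mathbb E_1\big[(M\bar F(b))^2\big]\le\frac{2M^2}{M(M+1)}<2 .$$

Let $\varphi$ be the probability, given the data, that $\tilde\nu=0$. By the Cauchy–Schwarz inequality,

$$e^{-y}-\alpha-o(1)\le\mathbb E_0[\varphi\mathbf 1_E]=\mathbb E_1\big[\varphi\,M\bar F(b)\big]\le(2\,\mathbb E_1\varphi)^{1/2}.$$

For each $M$, some fixed site $j$ has a miss probability of at least $\mathbb E_1\varphi$. ∎

## 6. Extensions and Generalizations

1. *Mixtures.* The right-hand side of (5) does not depend on the noise law within a class. Theorems 1–5 therefore remain true when each class is enlarged by all its mixtures. This covers a random overall scale, as in multivariate Student noise, and a random covariance function.

2. *Periodic grids.* Let $\nu=0$. Suppose that $(\varepsilon_i)_{i\in\Lambda}$ is log-concave and that its law is invariant under a transitive group of permutations, such as cyclic shifts. Then $\pi_i(0)\le1/M$ at every site. Lemma 2, with $a$ a $\beta$-quantile of the range, gives $\Pr(Q>r)\le\beta+(M\beta)^{-r}$. (If $a=0$, use Lemma 3.) Optimizing over $\beta$ yields the finite-sample bound
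$$\Pr(Q>r)\le(1+r)\,(rM)^{-r/(1+r)},\qquad0<r\le1 .$$

3. *Tied signals.* To tolerate groups of $k$ equal signals, one stops only at a cell containing at least $k+1$ statistics. Fix $k$. In Lemma 2, replace "all $j\ne i$" by "all but at most $k-1$ sites $j\ne i$" in $\pi_i$ and $A_t$. Inclusion (3) still holds, and now $\sum_i\pi_i(0)\le k$. In Lemma 4(b), the bound for the corresponding event is $k(w+1)^{-p}$. In Step 2 of Theorem 1, follow the $k+1$ largest values and the smallest one. Under Assumption 2, the same proof then gives
$$\limsup_{M\to\infty}\ \sup\nolimits_c\Pr\big(V^N_{(1)}-V^N_{(k+1)}>xR/\ln M\big)\le ke^{-cx}.$$
Thus the modified rule also has vanishing FWER when $\delta\ln M\to\infty$. We do not claim that this bound is sharp for $k\ge2$.

4. *Arithmetic grids.* Let the noise be a fixed stationary field in $\mathcal C_1$ with $\mathbb Ee^{s|\varepsilon_0|}<\infty$ for all $s>0$. Then $R/\ln M\to0$ in probability. Under Assumption 2, Theorem 2(a) gives $G\to0$ in probability. The mixing and extreme value hypotheses enter Theorem 4 of Kharin (2026) only through this limit, so they can be dropped for such noise.

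5. *Joint log-concavity matters.* Let $p=1$, and let $\varepsilon_i=-\ln\{U+i/M\}$, where $U$ is uniform on $(0,1)$ and the braces denote the fractional part. This sequence is stationary with exponential marginals. However, with $\nu=0$ we have $G\ge\ln2$ and $R/\ln M\to1$ in probability. Hence $\Pr(Q>x/\ln M)\to1$ for every $x<\ln2$, and log-concave marginals alone do not suffice.

## 7. Conclusion

On a geometric grid, step-down thresholding can be calibrated from the size of the search grid alone. This holds for all noise with stationary, jointly log-concave increments, provided that there are $o(M/\ln^pM)$ signals at non-random sites. White noise is asymptotically least favourable in each of the three classes considered, with exponents $1$, $2$ and $4$. For a single signal that may depend on the noise, the resulting detection margin cannot be improved even when the white-noise law is known. The extremal statements are asymptotic, and our error terms decay only logarithmically in $M$. Whether white noise is also least favourable at each finite $M$ remains open.
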